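# The split and triangle closures of random corner relaxations with many integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Basu, Cornuéjols and Molinaro proved that simple split cuts almost close the gap of a random mixed-integer corner relaxation, provided that the costs are uniform in $[\epsilon,1]$ for a fixed $\epsilon>0$. We determine how far this extends. In their model, fix $m\ge2$ rows and take $n\to\infty$ continuous and $p$ integer nonbasic variables, where $p/n\to\infty$ and $0\le\epsilon\le1/p$. Let $L=m\ln(p/n)$. We prove that the integer optimum is asymptotic in probability to $3L^2/(2\pi^2p)$, while the bound from the entire split closure is asymptotic to $\kappa L/p$, where $\kappa=2/(\ln2\pi-\gamma-\frac12)\approx2.629$ and $\gamma$ is Euler's constant. The gap is therefore unbounded.

In the same regime, the value of triangle cuts depends on the number of rows. For $m=2$, all liftings of all maximal lattice-free sets in the plane of the basic variables improve the split bound only by a factor $1+o(1)$. For $m\ge3$, triangle cuts from pairs of integer combinations of the rows improve it by a factor between $1.029$ and $2+o(1)$. We also deduce that $\epsilon\approx1/n$ is the threshold for split cuts to be asymptotically exact for every $p$.

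## 1 Introduction

Take $m$ rows of an optimal simplex tableau whose basic variables must be integral, and drop the sign constraints on these variables. What remains is the mixed-integer corner relaxation

$$\begin{aligned}&\min\ cs+dy\\&x=f+\sum_{i=1}^n r^is_i+\sum_{j=1}^p q^jy_j\\&x\in\mathbb Z^m,\quad s\in\mathbb R^n_+,\quad y\in\mathbb Z^p_+,\end{aligned}\tag{MG}$$

with $c,d\ge0$. As in [5], the vectors $f,r^i,q^j$ form the *ensemble*. We write $P$ for the projection of the feasible set onto the $(s,y)$-space.

**Lifted intersection cuts.** Let $A$ be an integer $k\times m$ matrix of rank $k$. Let $B\subseteq\mathbb R^k$ be a closed convex set whose interior contains $Af$ and no integer point, and let $\psi$ be the gauge of $B-Af$. A function $\phi:\mathbb R^k\to\mathbb R_+$ is a *lifting* of $\psi$ if $\psi(v)+\sum_l\phi(v_l)\ge1$ for every finite list of vectors with $Af+v+\sum_lv_l\in\mathbb Z^k$. The inequality

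$$\sum_i\psi(Ar^i)s_i+\sum_j\phi(Aq^j)y_j\ge1\tag{1}$$

is then valid for $P$. The *trivial lifting* is $\phi(v)=\inf_{w\in\mathbb Z^k}\psi(v+w)$; see [11] for others. We call $A$ *primitive* if $A\mathbb Z^m=\mathbb Z^k$. We study three closures in $\mathbb R_+^{n+p}$.

- $S$ uses $k=1$, every $A$, unit intervals $B$ and the trivial lifting. These are the Gomory mixed-integer cuts of all integer combinations of the rows, and $S$ is the split closure of (MG) [6, Theorem 1].
- $T$, the triangle closure, also uses $k=2$, every primitive $A$, every maximal lattice-free triangle $B$ and the trivial lifting.
- $M$ is defined like $T$, but allows every maximal lattice-free $B\subseteq\mathbb R^2$ and every lifting.

For $m=2$ a primitive matrix is just a change of lattice basis, so the cuts of $T$ and $M$ come from lattice-free sets in the plane of the basic variables. We write $T^+$ and $M^+$ when all matrices of rank two are allowed. Finally, $G$ is the closure of the unstrengthened cuts ($\phi=\psi$) from the $m$ simple splits. Thus $P\subseteq M\subseteq T\subseteq S\subseteq G$.

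**Strength of relaxations.** For $m=2$ and $p=0$, the triangle closure is always within a factor 2 of the integer hull, while the split closure can be arbitrarily weak [3]. Experiments have not shown such a large difference [10]. Basu, Cornuéjols and Molinaro [5] offered an explanation. For random ensembles and costs uniform in $[\epsilon,1]$, even $G$ is asymptotically exact as $n\to\infty$, so no other cuts have room to help. Their Theorem 4 covers (MG) with $\epsilon>0$ and $p$ fixed, and they point out that their analysis depends on the lower bound on the costs. A large tableau, however, may well have many integer columns with very small reduced costs.

**Our results.** We keep the model of [5] with fixed $m\ge2$, and let $n\to\infty$, $p/n\to\infty$ and $\epsilon\le1/p$. Theorem 1 gives the integer optimum and the split bound with their leading constants. Their ratio is asymptotic to $0.0578\ldots\times m\ln(p/n)$. So the conclusion of [5] fails by an unbounded factor, even for the full split closure.

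There is now ample room for other cuts, and Theorem 2 describes how much of it two-row cuts use. With two rows, $M$ is asymptotically no stronger than $S$. With three or more rows, the translates of one explicit triangle, applied to all primitive pairs of row combinations, gain a constant factor. In neither case does the gap become bounded. Theorem 3 then locates the threshold in $\epsilon$ for the conclusion of [5].

All of these statements are asymptotic. We do not determine the exact gain of triangle cuts for $m\ge3$.

**Related work.** He et al. [14] and Del Pia et al. [9] compare split and triangle cuts probabilistically when the nonbasic variables are continuous. Averkov et al. [2] characterize how many facets are needed for a constant-factor approximation in that setting. With integer nonbasic variables, Basu and Molinaro [6] construct specific instances whose split closure is arbitrarily weak. Cuts obtained from integer multiples of a row are studied in [8] and [1]. We know of no earlier asymptotic formula for the bound of an entire closure in the regime considered here.

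We use three ideas from elsewhere. The order $\ln^2p/p$ of the integer optimum, and its derivation by moment methods, go back to work on random knapsack problems [17, 12]; see also [7]. Lemma 3 adapts the rearrangement argument by which Basu et al. [4] show that Gomory's function cuts off the largest volume. The need to control every projection of a distribution in Lemma 5 parallels the threshold theorem for random linear codes in [19].

## 2 Preliminaries

**Measures of strength.** For $K\subseteq\mathbb R^{n+p}_+$ let

$$z(K)=p\cdot\inf\{cs+dy:(s,y)\in K\}.$$

The factor $p$ is a normalization. Following [5], we set $\mathrm{gap}(K,K')=z(K)/z(K')$. Its expectation over the costs, for a fixed ensemble, is $\mathrm{avg}(K,K')$.

**Random model.** The point $f$ is uniform in $[0,1]^m$, the vectors $r^i,q^j$ are uniform on the unit sphere, and the costs are uniform in $[\epsilon,1]$, all independently. (The rays in [5] are described as rational, but probabilities there are computed with surface measure, which is what we use.) Until Section 5 we consider a sequence of parameters such that

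$$m\ge2\text{ is fixed},\qquad n\to\infty,\qquad H:=p/n\to\infty,\qquad0\le\epsilon\le1/p.\tag{A}$$

We put $L=m\ln H$, so that $H^m=e^L$. An event holds *with high probability* (w.h.p.) if its probability tends to 1. Implicit constants may depend on $m$ and on any parameter that has been fixed.

Let $\mathbb T^k=\mathbb R^k/\mathbb Z^k$ and $e(t)=\exp(2\pi\sqrt{-1}\,t)$. For $q$ distributed like the $q^j$, put $\hat\sigma(a)=\mathbb E\,e(a\cdot q)$. We have $|\hat\sigma(a)|<1$ for $a\ne0$, and the standard decay estimate for the sphere gives $\hat\sigma(a)=O(|a|^{-1/2})$. So there is $b>0$ with

$$|\hat\sigma(a)|\le(2|a|)^{-b}\qquad\text{for all }a\in\mathbb Z^m\setminus\{0\}.\tag{2}$$

This is all that Theorems 1 and 2 use about the law of $q$. They therefore also hold when the $q^j$ are uniform in $[0,1]^m$.

**Regular costs.** Until Section 5, multiply all costs by $p$, so that $z$ is the ordinary optimal value. Reorder the integer columns so that $d_1\le\dots\le d_p$. The next lemma is proved in Appendix A.

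**Lemma 1.** *Under (A), the following hold w.h.p.*

*(a) $c_i\ge H/L$ for all $i$.*

*(b) There is a set $I_0$ of $O(1)$ indices with $c_i\le HL$ for $i\in I_0$, such that $\mathrm{conv}\{r^i:i\in I_0\}$ contains the ball of radius $1/2$ about the origin.*

*(c) $d_1\ge1/L$, and $|d_j-j|\le jL^{-1/8}$ for $\sqrt L\le j\le p$.*

In the proofs we fix costs and rays $r^i$ with these properties. The vectors $f,q^1,\dots,q^p$ keep their original joint distribution.

**Tilted distributions.** The *divergence* of a probability density $w$ on a torus is $D(w)=\int w\ln w$. For a random vector $X$, we write $D(X)$ for the divergence of $X$ modulo the integer lattice. Divergence is convex and translation invariant, so adding an independent random vector cannot increase it.

For $\theta\ge0$, let $Y_\theta$ have density proportional to $e^{-\theta y}$ on $[0,1)$. For $\theta>0$ it is the fractional part of an exponential variable of rate $\theta$. Its density is at most $1+\theta$. Put

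$$\Lambda(\theta)=\ln\frac{\theta}{1-e^{-\theta}},\qquad\tau(\theta)=\mathbb EY_\theta=\frac1\theta-\frac1{e^\theta-1},\qquad D_0(\theta)=D(Y_\theta)=\Lambda(\theta)-\theta\tau(\theta).$$

The function $\tau=\Lambda'$ decreases from $1/2$ to $0$, and $D_0'=-\theta\tau'\ge0$. Define $\kappa$ by

$$\frac1\kappa=\frac12\int_0^\infty\tau(\theta)^2\,d\theta=\frac12\Big(\ln2\pi-\gamma-\frac12\Big).$$

The integral is evaluated in Appendix B. Integration by parts gives

$$\int_0^{1/2}D_0(\tau^{-1}(x))\,dx=\int_0^{1/2}x\,\tau^{-1}(x)\,dx=\frac1\kappa,\qquad\int_0^{1/2}\Lambda(\tau^{-1}(x))\,dx=\frac2\kappa.\tag{3}$$

## 3 The gap of the split closure

**Theorem 1.** *Under (A), the following limits hold in probability:*

$$\frac{z(P)}{L^2}\to\frac3{2\pi^2},\qquad\frac{z(S)}L\to\kappa,\qquad\frac{\mathrm{gap}(P,S)}L\to\frac{3}{2\pi^2\kappa}=0.0578\ldots$$

The two rates have the following origin. The continuous variables can cheaply correct an error of about $1/H$, so we need about $e^L$ candidate vectors $y$ before one is feasible. Since $d_j\approx j$, vectors of cost $z$ correspond to partitions of $z$. This forces $z$ to have order $L^2$.

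On the other hand, a row multiplier much longer than $H$ gives large coefficients to the continuous variables. Only about $e^L$ splits therefore matter. A choice among $e^L$ cuts can bias the coefficients of only $O(L)$ columns, and the next columns cost $O(L)$.

We state the two lemmas on cuts in enough generality to use them again in Section 4.

### 3.1 The integer optimum

**Lemma 2.** *$z(P)/L^2\to3/(2\pi^2)$ in probability.*

*Proof.* Write $Qy=\sum_jq^jy_j$. First fix $0<\lambda<3/(2\pi^2)$ and let $\mathcal Y=\{y\in\mathbb Z_+^p:dy\le\lambda L^2\}$. For $\xi=\pi/(L\sqrt{6\lambda})$,

$$\ln|\mathcal Y|\le\xi\lambda L^2-\sum_j\ln(1-e^{-\xi d_j}).$$

By Lemma 1(c), the indices $j<\sqrt L$ contribute $O(\sqrt L\ln L)$. The others contribute at most $(1+o(1))\pi^2/(6\xi)$, by comparison with an integral. Hence $\ln|\mathcal Y|\le(\pi\sqrt{2\lambda/3}+o(1))L$, where $\pi\sqrt{2\lambda/3}<1$.

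A solution of cost at most $\lambda L^2$ has $\sum s_i\le\lambda L^3/H$ by Lemma 1(a). So $f+Qy$ is within that distance of $\mathbb Z^m$ for some $y\in\mathcal Y$. As $f$ is uniform, this has probability $|\mathcal Y|\cdot O(L^{3m}e^{-L})=o(1)$.

Now fix $\lambda>3/(2\pi^2)$ and let $N=\lfloor\lambda L^2\rfloor$. Redefine $\mathcal Y$ as the set of $y\in\mathbb Z^p_+$ with $\sum jy_j\le N$ and $y_j=0$ for $j<\sqrt L$. Each such $y$ costs at most $(\lambda+o(1))L^2$. The integer $N$ has $\exp((1+o(1))\pi\sqrt{2N/3})$ partitions [13]. Deleting the parts smaller than $\sqrt L$ maps them into $\mathcal Y$, with fibers of size at most $(N+1)^{\sqrt L}$. Thus $|\mathcal Y|\ge e^{(1+\delta)L}$ for some fixed $\delta>0$.

Let $w$ be the uniform density on the cube $[0,1/H]^m$ in $\mathbb T^m$, and put $Z=|\mathcal Y|^{-1}\sum_{y}w(f+Qy)$. Then $\mathbb EZ=1$, and Parseval's identity gives

$$\mathrm{Var}\,Z=\frac1{|\mathcal Y|^2}\sum_{y,y'}\ \sum_{a\ne0}|\hat w(a)|^2\prod_j\hat\sigma\big((y_j-y_j')a\big).$$

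By (2), the pairs differing in at least $\sqrt L$ coordinates contribute at most $\sum_{a\ne0}(2|a|)^{-b\sqrt L}=o(1)$. For each $y$ there are $e^{o(L)}$ remaining vectors $y'$. Since $\sum_a|\hat w(a)|^2=e^L$, these pairs contribute at most $e^{L+o(L)}/|\mathcal Y|=o(1)$.

Hence $Z>0$ w.h.p., so some $f+Qy$ is within $\sqrt m/H$ of an integer point. By Lemma 1(b), the continuous variables reach that point at cost $O(L)$. $\square$

### 3.2 A cheap point that satisfies the cuts

We first show that no subadditive function is more likely to be small, in the sense of exponential moments, than Gomory's function, whose values are uniform in $[0,1]$.

**Lemma 3.** *Let $g:\mathbb T^k\to[0,1]$ be continuous and subadditive, with $g(x_0)=1$ for some $x_0$. Then $\int e^{-\theta g}\le e^{-\Lambda(\theta)}$ for all $\theta\ge0$.*

*Proof.* Let $\mu$ be Haar measure, and let $h(t)=\min\{u:\mu(g\le u)\ge t\}$ for $0<t\le1$. The function $h$ is nondecreasing and has the same distribution as $g$.

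Kneser's inequality [15] states that $\mu(E+F)\ge\min\{1,\mu(E)+\mu(F)\}$ for nonempty compact $E,F\subseteq\mathbb T^k$. Applied to sublevel sets of $g$, it gives $h(t+t')\le h(t)+h(t')$ whenever $t+t'\le1$. So $\Psi(t)=\int_0^th$ satisfies $2\Psi(t)\ge th(t)$, which implies that $\Psi(t)/t^2$ is nonincreasing. Also $\Psi(1)\ge1/2$, because $g(x)+g(x_0-x)\ge1$. Therefore $\int_0^t(h(u)-u)\,du\ge0$ for every $t$.

By convexity, $e^{-\theta u}-e^{-\theta h(u)}\ge\theta e^{-\theta h(u)}(h(u)-u)$. The factor $\theta e^{-\theta h(u)}$ is nonnegative and nonincreasing, so the right side has a nonnegative integral over $[0,1]$. $\square$

**Lemma 4.** *Let $(K,\ell)$ be $(S,1)$ or $(M^+,2)$, or let $m=2$ and $(K,\ell)=(M,1)$. For every fixed $\lambda>\ell\kappa$, w.h.p. $z(K)\le(\lambda+o(1))L$.*

*Proof.* Put $\nu=\lambda/\kappa>\ell$. By (3), we can fix $\eta>0$ with

$$\lambda\int_\eta^{1/2}\Lambda(\tau^{-1}(x))\,dx>\nu+\ell.\tag{4}$$

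Let $\mathcal J$ be the set of integers in $[\eta\lambda L,\lambda L/2]$. For $j\in\mathcal J$ let $\theta_j=\tau^{-1}(j/(\lambda L))$, which is at most the constant $\bar\theta=\tau^{-1}(\eta)$. Let $J_0=\lceil\sqrt L\rceil$. Consider the point with

$$s_i=\frac1{HL}\ \ (i\in I_0),\qquad y_j=L^{-1/4}\ \ (j\le J_0),\qquad y_j=\frac{\theta_j}{\nu L}\ \ (j\in\mathcal J),$$

and all other coordinates zero. The first two groups cost $o(L)$. By (3), the third costs at most $(1+o(1))\lambda^2L/(\kappa\nu)=(\lambda+o(1))L$. We show that this point is in $K$ w.h.p.

Put $\rho=(1+2^{-b})/2<1$. By (2), Hoeffding's inequality and a union bound, w.h.p.

$$\Big|\frac1{J_0}\sum_{j\le J_0}e(a\cdot q^j)\Big|\le\rho\qquad\text{for all }a\in\mathbb Z^m\text{ with }0<|a|\le L.\tag{5}$$

Suppose that (5) holds and that the point violates one of the cuts (1) defining $K$. All estimates below are uniform over such cuts.

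A two-dimensional maximal lattice-free set is either a split or a polygon with an integer point in the relative interior of each edge [16]. In either case it contains three non-collinear integer points, and hence a unimodular triangle. After a unimodular change of coordinates in $\mathbb R^k$, which preserves primitivity, we may thus assume that $B$ contains a ball of radius $1/4$. This also holds when $k=1$.

Define $g$ on $\mathbb T^k$ by

$$g(x)=\min\Big\{1,\ \inf\big\{\psi(v)+\textstyle\sum_l\phi(v_l):\ v+\sum_lv_l\equiv x\big\}\Big\}.$$

It is subadditive, it satisfies $g\le\psi$ and $g\le\phi$, and $g(-Af)=1$. Subadditivity and $g\le\psi$ make it continuous, so Lemma 3 applies. Each of the three groups of variables contributes less than 1 to the violated cut. With Lemma 1(b), this gives

$$\psi(Av)\le2HL|v|\ \ (v\in\mathbb R^m),\qquad\frac1{J_0}\sum_{j\le J_0}g(Aq^j)\le L^{-1/4},\qquad\sum_{j\in\mathcal J}\theta_jg(Aq^j)<\nu L.\tag{6}$$

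Fix a small $\delta>0$. The set $\delta(B-Af)$ contains a ball of radius $\delta/4$. Let $V$ be a random vector in that ball whose density is a translate of a smooth function depending only on $\delta$ and $k$. Then $g(V)\le\delta$. The numbers $\omega_u=|\mathbb E\,e(u\cdot V)|$, $u\in\mathbb Z^k$, are summable and depend only on $\delta$ and $k$. In the next two claims, $q$ is a new independent copy of the $q^j$.

**Claim 1.** *For all $x\in\mathbb T^k$ and $0\le\theta\le\bar\theta$, we have $\mathbb E_q\,e^{-\theta g(Aq+x)}\le e^{-\Lambda(\theta)}+\bar\theta\delta+o(1)$.*

To prove this, let $W$ be the sum of $h=\lceil L^{1/8}\rceil$ independent uniform choices from $Aq^1,\dots,Aq^{J_0}$. By (6), $\mathbb Eg(W)=o(1)$. Put $Z=Aq+x+V+W$, with independent summands.

For $u\ne0$ we have $A^\top u\ne0$. By (2) and (5), the $u$th Fourier coefficient of $Z$ has modulus at most $\omega_u\max\{\rho^h,(2L)^{-b}\}$. So the density of $Z$ on $\mathbb T^k$ is uniformly $1+o(1)$. Subadditivity gives

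$$e^{-\theta g(Aq+x)}\le e^{-\theta g(Z)}+\theta\big(g(V)+g(W)\big).$$

Taking expectations and applying Lemma 3 proves the claim.

**Claim 2.** *There is a deterministic family $\mathcal F$ of at most $e^{(\ell+o(1))L}$ real functions on $\mathbb R^m$ with the following properties. Each $F\in\mathcal F$ satisfies*

$$\mathbb E\,e^{-\theta F(q)}\le e^{-\Lambda(\theta)+C\delta}\qquad(0\le\theta\le\bar\theta),\tag{7}$$

*where $C$ depends only on $\bar\theta$. For every violated cut as above, some $F\in\mathcal F$ satisfies $F(v)\le g(Av)+5\delta$ for all $v$.*

Let $V'$ be uniform in the ball of radius $\delta/(2HL)$ about the origin of $\mathbb R^m$, and put $F_0(v)=\mathbb E\,g(Av+V+AV')$. By (6), $F_0(v)\le g(Av)+2\delta$. By Jensen's inequality, $\mathbb E\,e^{-\theta F_0(q)}$ satisfies the bound of Claim 1. Moreover,

$$F_0(v)=\sum_{u\in\mathbb Z^k}\hat g(u)\ \mathbb E\,e(u\cdot V)\ \mathbb E\,e(A^\top u\cdot V')\ e(A^\top u\cdot v).$$

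Choose a constant $N$ with $\sum_{|u|>N}\omega_u\le\delta$, and let $R=HL^2$. If $|A^\top u|>R$, then $\mathbb E\,e(A^\top u\cdot V')=o(1)$ by the Riemann–Lebesgue lemma. Keep only the terms indexed by

$$\mathcal U=\{u:|u|\le N,\ |A^\top u|\le R\}.$$

Round their coefficients to a sufficiently fine fixed grid and take the real part. The resulting function $F$ satisfies $|F-F_0|\le3\delta$ for large $L$, so it has both required properties.

Let $\mathcal F$ consist of all trigonometric polynomials of this form, for matrices $A$ allowed in $K$, that satisfy (7). There are $O(1)$ choices for $\mathcal U$ and the coefficients. The frequencies $A^\top u$ are determined by their values on a maximal linearly independent subset of $\mathcal U$, so they have $O(R^{m\,\mathrm{rank}\,\mathcal U})$ choices. This is $O(R^{m\ell})$ unless $\ell=1$ and $\mathcal U$ has rank two.

In that last case $m=2$, and $A$ is unimodular with entries $O(R)$. A first row $a$ admits $O(R/|a|)$ second rows, so there are $O(R^2)$ such matrices. In all cases $|\mathcal F|=O(R^{m\ell})=e^{(\ell+o(1))L}$, which proves the claim.

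By (6) and Claim 2, a violated cut yields an $F\in\mathcal F$ with $\sum_{\mathcal J}\theta_jF(q^j)<\nu L+5\delta\bar\theta\lambda L$. By Markov's inequality, (7) and a union bound, such an $F$ exists with probability at most

$$\exp\Big(\big(\ell+\nu+(5\bar\theta+C)\lambda\delta+o(1)\big)L-\sum_{j\in\mathcal J}\Lambda(\theta_j)\Big).$$

For small enough $\delta$, this tends to zero by (4). $\square$

### 3.3 Averaging the cuts

To bound a closure from below, we average its cuts with weights that favor small coefficients on cheap columns. The following definition describes the distribution that the weights will impose on $Aq^j$.

A *profile* of dimension $k\in\{1,2\}$ consists of a bounded maximal lattice-free set $B\subseteq\mathbb R^k$, a point $v\in B$, and random pairs $(X_\theta,U_\theta)$ for $\theta\ge0$, such that:

- **(P1)** $0\le U_\theta\le1$ and $X_\theta\in U_\theta(B-v)$. The function $t(\theta)=\mathbb EU_\theta$ is continuous, decreases strictly from $1/2$ to $0$, and is at most $1/\theta$.
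- **(P2)** Modulo $\mathbb Z^k$, the vector $X_\theta$ has density $O((1+\theta)^k)$, and $X_0$ is uniform. The function $D(X_\theta)$ is nondecreasing in $\theta$.
- **(P3)** If $k=2$, then $D(u\cdot X_\theta)\le\frac12D(X_\theta)$ for every primitive $u\in\mathbb Z^2$.

The *price* of the profile is $I=\int_0^{1/2}D(X_{t^{-1}(x)})\,dx$. A set of integer $k\times m$ matrices has *positive density* if it contains $\Omega(R^{km})$ matrices with entries in $[-R,R]$ as $R\to\infty$.

**Lemma 5.** *Consider a profile of price $I$ and a set of integer $k\times m$ matrices of rank $k$ that has positive density. Let $K$ be the closure of the trivially lifted cuts from these matrices and the integer translates of $B$. For every fixed $\lambda<k/I$, w.h.p. $z(K)\ge\lambda L$.*

*Proof.* Fix $0<\lambda<k/I$ and $0<\delta<1/2$. As both are arbitrary, it suffices to prove that $z(K)\ge(1-\delta-o(1))\lambda L$ w.h.p. We do so by finding a convex combination of cuts in which each coefficient is at most the cost of its variable times $(1+o(1))/((1-\delta)\lambda L)$.

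*The cuts.* Fix a small closed ball $O$ in the interior of $v+\delta(B-v)$. For $f'\in O$ we have $(1-\delta)(B-v)\subseteq B-f'$, and the gauges of the sets $B-f'$ have a common Lipschitz constant. Let $\bar\phi$ be the supremum of their trivial liftings. It is Lipschitz, and (P1) gives

$$\bar\phi(X_\theta)\le U_\theta/(1-\delta).\tag{8}$$

Taking $\theta=0$ shows that $\bar\phi\le1/(1-\delta)$ everywhere.

We use only matrices with entries at most $R=H/L^3$ in absolute value and with $Af\in O+\mathbb Z^k$. Their cuts have coefficient $O(R)\le c_i/(\lambda L)$ on $s_i$, and coefficient at most $\bar\phi(Aq^j)$ on $y_j$. By Lemma 1(c), the required bound is then automatic for $j>J:=\lfloor\lambda L\rfloor$.

*Target densities.* For $1\le j\le J$ let $t_j=d_j/(\lambda L)\ge1/(\lambda L^2)$, and let $\theta_j=t^{-1}(\min\{t_j,1/2\})\le\lambda L^2$. Add to $X_{\theta_j}$ an independent vector with a fixed smooth compactly supported density, scaled by $L^{-3}$. Then replace the result by a uniform point of $\mathbb T^k$ with probability $L^{-3}$. Call the final density $w_j$. It is at least $L^{-3}$, and its maximum and Lipschitz constant are $L^{O(1)}$. By (8),

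$$\mu_j:=\int\bar\phi\,w_j\le(1+o(1))\frac{t_j}{1-\delta}.\tag{9}$$

For $k=2$ and primitive $u$, let $w_j^u(x)$ be the average of $w_j$ over the coset $\{x':u\cdot x'=u\cdot x\}$. This is the density of the projection along $u$, evaluated at $u\cdot x$. It has the same upper, lower and Lipschitz bounds as $w_j$.

Neither modification of $X_{\theta_j}$ increases the divergence of the vector or of its projections. The indices $j<\sqrt L$ have divergence $O(\ln L)$ each. For the others we use Lemma 1(c) and compare the sum with the integral defining $I$. Together with (P3), this gives

$$\sum_{j=1}^JD(w_j)\le(\lambda I+o(1))L,\qquad\sum_{j=1}^JD(w_j^u)\le(\lambda I/2+o(1))L.\tag{10}$$

Fix $\beta$ with $\lambda I/k<\beta<1$. Also fix a Lipschitz probability density $w_0$ on $\mathbb T^k$ supported in the image of $O$.

*Equidistribution.* The test functions $F$ below are defined on $\mathbb T^k$ or $\mathbb T^{2k}$. Their maxima and Lipschitz constants are bounded by one fixed power of $L$, independently of $u$. Choose $N=L^{O(1)}$ so that the Fejér mean of order $N$ of every such $F$ is uniformly within $L^{-12}/2$ of $F$.

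For an integer matrix $\tilde A$, call a nonzero integer vector $u$ a *relation* if $|u|_\infty\le N$ and $|\tilde A^\top u|\le N'$. Here $N'$ is a sufficiently large fixed power of $L$. Applying (2) to each term of the Fejér mean gives

$$\Big|\mathbb EF(\tilde Aq)-\int F\Big|\le L^{-12}\qquad\text{if }\hat F(u)=0\text{ for every relation }u.\tag{11}$$

The same holds with $f$ in place of $q$. At most $L^{O(1)}R^{m(k-1)}$ matrices with entries in $[-R,R]$ have a relation. Let $\mathcal A$ consist of the given matrices with entries in $[-R,R]$ that have none. Then $|\mathcal A|=\Omega(R^{km})$.

*The weights.* Call $A\in\mathcal A$ *typical* if $\prod_{j=1}^Jw_j(Aq^j)\le e^{k\beta L}$ and, when $k=2$, also $\prod_{j=1}^Jw_j^u(Aq^j)\le e^{\beta L}$ for all primitive $u$ with $|u|_\infty\le N$. Define

$$W_A=w_0(Af)\prod_{j=1}^Jw_j(Aq^j)\cdot\mathbf 1[A\text{ is typical}],$$

$$Z_0=\frac1{|\mathcal A|}\sum_AW_A,\qquad Z_j=\frac1{|\mathcal A|}\sum_AW_A\,\bar\phi(Aq^j).$$

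With $\mu_0=1$, we claim that

$$\mathbb E(Z_j-\mu_j)^2=O(L^{-11})\qquad(0\le j\le J).\tag{12}$$

*First moment.* Without the indicator in $W_A$, independence of the columns and (11) would give $\mathbb EZ_j=\mu_j+O(L^{-11})$. To bound the loss, put $\xi=L^{-1/2}$ and use

$$\mathbf 1[A\text{ is not typical}]\le\Big(e^{-k\beta L}\prod_jw_j(Aq^j)\Big)^\xi+\sum_u\Big(e^{-\beta L}\prod_jw^u_j(Aq^j)\Big)^\xi,$$

where the sum is absent if $k=1$. Since $|\ln w_j|=O(\ln L)$,

$$\int w_j^{1+\xi}\le1+\xi D(w_j)+O(\xi^2\ln^2L).$$

The analogous bound holds for $\int w_j(w_j^u)^\xi=\int(w_j^u)^{1+\xi}$. By (10) and (11), each of the $L^{O(1)}$ terms causes a loss of $\exp(-\Omega(\sqrt L))$. So $\mathbb EZ_j=\mu_j+O(L^{-11})$.

*Second moment.* For $A,A'\in\mathcal A$, consider the relations $(u,u')$ of the $2k\times m$ matrix obtained by stacking them. Each has $u\neq0$, since $A'$ has no relation. Let $r$ be the dimension spanned by their first components $u$.

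Given $A'$, there are $L^{O(1)}$ ways to choose $r$ relations with independent first components, together with the values $A^\top u$. Each choice leaves $O(R^{m(k-r)})$ matrices $A$. So the fraction of pairs with a given $r\ge1$ is at most $e^{-(r-o(1))L}$. There are three cases.

- If $r=0$, drop both indicators and apply (11) to each column. The pair's term in $\mathbb EZ_j^2$ is at most $\mu_j^2+O(L^{-11})$.
- If $r=k$, use $W_A=O(e^{k\beta L})$ and $\mathbb EW_{A'}=O(1)$. The term is $O(e^{k\beta L})$.
- If $k=2$ and $r=1$, all first components are nonzero multiples of one primitive $u$ with $|u|_\infty\le N$. By typicality,
$$W_AW_{A'}\le O(e^{\beta L})\prod_{i=1}^JF_i(Aq^i,A'q^i),\qquad F_i(x,x')=\frac{w_i(x)}{w_i^u(x)}\,w_i(x').$$
The ratio has conditional mean 1 given $u\cdot x$. Hence $\int F_i=1$, and $\hat F_i$ vanishes at every relation. By (11), the term is $O(e^{\beta L})$.

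Since $\beta<1$, the total contribution of the pairs with $r\ge1$ is exponentially small in $L$. This proves (12).

By (12), Markov's inequality and a union bound, w.h.p. $|Z_j-\mu_j|\le L^{-3}$ for all $0\le j\le J$. Average the cuts with weights proportional to $W_A$. The coefficient of $y_j$ is at most $Z_j/Z_0$. By (9) and $t_j\ge1/(\lambda L^2)$, this is at most $(1+o(1))t_j/(1-\delta)$, as required. $\square$

### 3.4 Proof of Theorem 1

Take $B=[0,1]$, $v=0$ and $X_\theta=U_\theta=Y_\theta$. This is a profile of dimension one, and its price is $1/\kappa$ by (3). Lemma 5, applied to all nonzero row vectors, gives $z(S)\ge\lambda L$ w.h.p. for every $\lambda<\kappa$. Lemma 4 gives the matching upper bound, and Lemma 2 gives $z(P)$. $\square$

**Corollary 1.** *Under (A), w.h.p. the ensemble satisfies $\mathrm{avg}(P,G)\ge\mathrm{avg}(P,S)\ge0.057\,L$.*

*Proof.* By Theorem 1 and Markov's inequality, w.h.p. the conditional probability of $\mathrm{gap}(P,S)<0.0575\,L$, given the ensemble, is $o(1)$. $\square$

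## 4 The triangle closure

**Theorem 2.** *Assume (A).*

*(a) If $m=2$, then $\mathrm{gap}(T,S)\to1$ and $\mathrm{gap}(M,S)\to1$ in probability.*

*(b) If $m\ge3$, then for every $\delta>0$, w.h.p.*

$$18-12\sqrt2-\delta\ \le\ \mathrm{gap}(T,S)\ \le\ \mathrm{gap}(M,S)\ \le\ 2+\delta.$$

*Here $18-12\sqrt2=1.0294\ldots$ The same bounds hold for $T^+$ and $M^+$ for every $m\ge2$.*

The difference between (a) and (b) comes from counting. With two rows, there are only about as many primitive pairs of bounded multipliers as there are single multipliers. With three rows, a constant fraction of all pairs is primitive.

More choices do not by themselves give a gain. The profile obtained by averaging two independent splits has price $2/\kappa$, and Lemma 5 then returns the split bound. We need a triangle with a smaller price whose projections still satisfy (P3).

### 4.1 A good triangle

Let

$$B=\mathrm{conv}\{(0,0),\ (3/2,0),\ (0,3)\},\qquad v=(3/2,0).$$

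This is the set $\{x\ge0:2x_1+x_2\le3\}$. It is maximal lattice-free, with the points $(1,0)$, $(0,1)$, $(1,1)$ in the relative interiors of its edges. Let $Y\sim Y_{2\theta}$ and $Y'\sim Y_\theta$ be independent, and set

$$X_\theta=(-Y-Y'/2,\ Y'),\qquad U_\theta=(2Y+Y')/3.$$

The shift by $Y'/2$ is what prevents a single integer direction from carrying most of the divergence. The next lemma, proved in Appendix C, makes this precise.

**Lemma 6.** *For every primitive $u\in\mathbb Z^2$ and every $\theta\ge0$, we have $D(u\cdot X_\theta)\le\frac12\big(D_0(\theta)+D_0(2\theta)\big)$.*

**Lemma 7.** *These data form a profile of dimension two with price at most $(3+2\sqrt2)/(3\kappa)$.*

*Proof.* The nonzero vertices of $B-v$ are $(-3/2,0)$ and $(-3/2,3)$, and

$$X_\theta=\tfrac{2Y}3(-3/2,\,0)+\tfrac{Y'}3(-3/2,\,3).$$

This gives (P1), with $t(\theta)=(2\tau(2\theta)+\tau(\theta))/3$.

The map $(y,y')\mapsto(-y-y'/2,y')$ is a measure-preserving bijection from $[0,1)^2$ to $\mathbb T^2$. Hence (P2) holds and $D(X_\theta)=D_0(\theta)+D_0(2\theta)$. Property (P3) is then Lemma 6.

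The derivative of $D(X_\theta)$ is $-3\theta t'(\theta)$. Two integrations by parts give

$$I=-3\int_0^\infty\theta\,t(\theta)t'(\theta)\,d\theta=\frac32\int_0^\infty t(\theta)^2\,d\theta.$$

By the triangle inequality in $L^2(0,\infty)$, we have $\|t\|_2\le\frac{\sqrt2+1}3\|\tau\|_2$. Since $\|\tau\|_2^2=2/\kappa$, the bound follows. $\square$

### 4.2 Proof of Theorem 2

For (a), note that $z(S)\le z(T)\le z(M)$. Theorem 1 and Lemma 4 with $(K,\ell)=(M,1)$ show that all three are asymptotic to $\kappa L$.

For (b), the upper bound follows from $z(M)\le z(M^+)$, Lemma 4 with $(M^+,2)$, and Theorem 1. For the lower bound, the primitive $2\times m$ matrices have natural density $1/(\zeta(m)\zeta(m-1))>0$ when $m\ge3$ [18]. Lemmas 5 and 7 therefore give $z(T)\ge\lambda L$ w.h.p. for every

$$\lambda<\frac{6\kappa}{3+2\sqrt2}=(18-12\sqrt2)\kappa.$$

The matrices of rank two have positive density for every $m\ge2$, so the same argument applies to $T^+$. $\square$

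## 5 Implications for the lower bound on the costs

We can now say how small $\epsilon$ may be in the setting of [5, Theorem 4] if $p$ is unrestricted. In this section the costs are not rescaled.

**Theorem 3.** *Fix $m\ge2$, let $n\to\infty$, and let $\epsilon=\epsilon(n)\in[0,1)$.*

*(a) If $n\epsilon\to\infty$, then $\mathrm{gap}(P,G)\to1$ in probability for every choice of $p=p(n)$.*

*(b) If $n\epsilon\to0$, then there is a choice of $p=p(n)$ for which $\mathrm{gap}(P,S)$ and $\mathrm{gap}(P,M^+)$ tend to infinity in probability.*

*Proof.* Part (a) needs only the argument of [5]. Let $\Delta$ be the distance from $f$ to $\mathbb Z^m$. By [5, Lemma 14], every point of $G$ costs at least $\epsilon\Delta$, whatever the value of $p$.

Fix $\beta\in(0,1)$. By [5, Lemma 6], there are $2^{m-1}$ regions of the sphere, determined by $f$, such that any set of rays meeting all of them supports a feasible solution with $y=0$ and $\sum s_i\le\Delta/\beta$. Their measure is positive and depends only on $m$ and $\beta$. A ray lies in a given region and costs at most $\epsilon/\beta$ with probability $\Omega(\epsilon)$. As $n\epsilon\to\infty$, w.h.p. every region contains such a ray. Then $\mathrm{gap}(P,G)\le\beta^{-2}$.

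For (b), take $p=\lfloor1/\epsilon\rfloor$ if $\epsilon>0$, and $p=n^2$ otherwise. Then (A) holds, and Theorems 1 and 2 apply. $\square$

# Appendix

## A Proof of Lemma 1

A rescaled cost has the form $\epsilon p+(1-\epsilon)U$, with $U$ uniform in $[0,p]$. It lies between $U$ and $U+1$. Union bounds show that (a) and the inequality $d_1\ge1/L$ each fail with probability at most $1/L$.

For the rest of (c), apply the Chernoff bound to the number of variables $U$ below $j(1\pm\frac12L^{-1/8})$. The estimate for $d_j$ fails with probability at most $2\exp(-\Omega(jL^{-1/4}))$. The sum of these probabilities over $j\ge\sqrt L$ is $o(1)$.

For (b), take the caps of radius $1/4$ around the points of a fixed $1/4$-net of the sphere. If one ray is chosen from each cap, then every unit vector has inner product at least $1/2$ with a chosen ray. So their convex hull contains the required ball. A given ray lies in a given cap and costs at most $HL$ with probability $\Omega(\min\{1,L/n\})$. Since $\min\{n,L\}\to\infty$, w.h.p. each cap contains such a ray. $\square$

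## B The value of $\kappa$

For $\operatorname{Re}\omega>2$, expanding $1/(e^\theta-1)$ in powers of $e^{-\theta}$ gives

$$\int_0^\infty\theta^{\omega-1}\big(\tau(\theta)^2-\theta^{-2}\big)\,d\theta=\Gamma(\omega)\Big(\zeta(\omega-1)-\zeta(\omega)-\frac{2\zeta(\omega-1)}{\omega-1}\Big).$$

The left side equals

$$\int_0^1\theta^{\omega-1}\tau^2\,d\theta-\frac1{\omega-2}+\int_1^\infty\theta^{\omega-1}(\tau^2-\theta^{-2})\,d\theta.$$

This expression is meromorphic for $\operatorname{Re}\omega>0$, and its value at $\omega=1$ is $\int_0^\infty\tau^2$. We have $\zeta(h)=-\frac12-\frac h2\ln2\pi+O(h^2)$ and $\zeta(1+h)=\frac1h+\gamma+O(h)$. So the right side tends to $\ln2\pi-\gamma-\frac12$ as $\omega\to1$. $\square$

## C Proof of Lemma 6

The case $\theta=0$ is immediate, so let $\theta>0$. We have $u\cdot X_\theta=-u_1Y+aY'$, where $a=u_2-u_1/2$.

If $u_1=0$, the divergence is $D_0(\theta)$. If $|u_1|\ge2$, it is at most $D(u_1Y)=D_0(2\theta/|u_1|)\le D_0(\theta)$, because $Y$ is the fractional part of an exponential variable of rate $2\theta$. Since $D_0$ is nondecreasing, the lemma holds in both cases.

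Now let $|u_1|=1$, so that $2a$ is an odd integer, and put $x=\theta/2$. For $l\in\mathbb Z$, direct integration gives

$$|\mathbb E\,e(lY)|^2=\frac{x^2}{x^2+(\pi l/2)^2}=:\alpha_l,\qquad|\mathbb E\,e(laY')|^2\le\begin{cases}\alpha_l&l\text{ even},\\ \alpha_l\coth^2x&l\text{ odd}.\end{cases}$$

The sums of $1/(x^2+(\pi l/2)^2)$ over even and odd $l$ are $(\coth x)/x$ and $(\tanh x)/x$, respectively. Differentiating these identities gives

$$\sum_{l\text{ even}}\alpha_l^2=\frac x2\Big(\coth x+\frac x{\sinh^2x}\Big),\qquad\sum_{l\text{ odd}}\alpha_l^2=\frac x2\Big(\tanh x-\frac x{\cosh^2x}\Big).$$

By Parseval's identity, the density $w$ of $u\cdot X_\theta$ modulo 1 satisfies $\int w^2\le x\coth x$. Jensen's inequality then gives $D(u\cdot X_\theta)\le\ln(x\coth x)$.

Since $D_0(2x)=\ln(x/\sinh x)+x\coth x-1$, it remains to show that

$$\Phi(x):=D_0(2x)+D_0(4x)-2\ln(x\coth x)=2x\coth x+x\tanh x-3\ln\cosh x-2$$

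is nonnegative. We compute

$$\Phi'(x)\sinh^2x\cosh^2x=\sinh2x-\frac x2(3+\cosh2x)=\sum_{i\ge1}\frac{3-2i}{4\,(2i+1)!}(2x)^{2i+1}.$$

The first coefficient is positive and all later ones are negative, so the series divided by $x^3$ is strictly decreasing. Hence $\Phi$ first increases and then decreases. Its limits at $0$ and $\infty$ are $0$ and $3\ln2-2>0$, so $\Phi\ge0$. $\square$
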